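\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\setlist{nosep,leftmargin=*}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\argmax}{\operatorname*{arg\,max}}

\title{\textbf{What Makes the Best Temperature Rise with the Budget?}\\
Exact Conditions for Pass@\(k\) without Single-Peakedness}
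\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeong recently proved that the temperature maximizing population pass@\(k\) is
nondecreasing in \(k\) under two hypotheses: the conditional log-success
response to temperature is nonincreasing in current success, and every
temperature--performance curve is strictly single-peaked. We remove the second
hypothesis and strictly weaken the first. It is enough that, among the tasks
below any success threshold, a marginal rise in temperature does not increase
the coefficient of variation of success. Optimal temperatures are then ordered
across all budgets, on every interval or grid, however many peaks the curves
have.

The new condition has a converse. It holds if and only if the ordering survives
every common temperature-dependent rescaling of the success probabilities,
capped at one. When it fails, some rescaling already reverses the optima of
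pass@1 and pass@2. We also characterize the classes of locally Lipschitz
response profiles that guarantee the ordering for every task distribution: no
sum of two profiles may cross zero from below. Consequences include a
monotonicity theorem for a Gibbs family in which the earlier response
hypothesis can fail at every temperature, and a stability bound that is uniform
in the budgets.
\end{abstract}

\section{Introduction}

A language model evaluated by pass@\(k\) is credited with a task when at least
one of \(k\) samples is accepted. Since the Codex study, the best temperature
for this metric has repeatedly been found to grow with \(k\)
\citep{chen2021,papagiannis2026}. The effect belongs to populations of tasks,
because the best temperature for a single task does not depend on \(k\)
\citep{slocum2025}.

\citet{jeong2026} gave a sufficient condition for the population effect. If the
proportional response of success to temperature is weakly larger on tasks with
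lower current success, then a nonnegative temperature derivative at one budget
stays nonnegative at every larger budget. This statement is local in
temperature. To order the maximizers, Jeong also assumes that each aggregate
curve is strictly single-peaked. That is a separate restriction for every
\(k\), and the response condition does not imply it. Measured single-task
curves are mostly unimodal, but their peaks lie at different temperatures
\citep{orly2026}, and an average of such curves can have several peaks. Later
work bounds the number of pass@\(k\) crossings between two given policies by
comparing their success distributions \citep{yang2026,liu2026}. It takes that
comparison as an input and does not derive it from local responses.

We study the question that remains:
\begin{quote}
Which conditions on local task responses order the globally optimal
temperatures by themselves, and how far can they be weakened?
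\end{quote}
To compare two distant temperatures, we move from one to the other while
rescaling all success probabilities so that pass@\(k\) stays constant. Along
this path there are no peaks or valleys to cross, and we show that
pass@\(\ell\) cannot decrease for \(\ell>k\). An integral recursion in the
budget reduces all the required inequalities to the case \(k=1\), \(\ell=2\).

The results are:
\begin{enumerate}
\item ordered optimal temperatures with no shape assumption, under a hard-tail
condition strictly weaker than Jeong's response condition
(Theorem~\ref{thm:main} and Corollary~\ref{cor:argmax});
\item necessity of that condition for an ordering that is robust to common
rescaling, with an analogous criterion on other scales such as log-odds
(Theorem~\ref{thm:converse} and Corollary~\ref{cor:exact});
\item a necessary and sufficient condition for a class of response profiles to
order the optima of every benchmark that it governs
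(Theorem~\ref{thm:classes});
\item an application to Gibbs sampling, and an error bound for approximate
versions of the hard-tail condition (Propositions~\ref{prop:gibbs}
and~\ref{prop:stable}).
\end{enumerate}

Several tools are classical. Comparison along level curves is the
Spence--Mirrlees argument \citep{milgrom1994,edlin1998}, and the condition on
sums of profiles is a weak form of the aggregation condition of
\citet{quah2012}. The main new steps are the reduction of all budgets to one
hard-tail condition and the proof that the aggregation condition controls
nonlinear flows of success probabilities. Section~\ref{sec:related} gives
detailed attributions.

\section{Population pass@k}
\label{sec:setup}

Let \(X\sim\mu\) be a task and \(I=[\underline t,\overline t]\) an interval of
temperatures. Write \(p_t=p_t(X)\) for the probability that one sample at
temperature \(t\) is accepted. With conditionally independent samples and an
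exact verifier,
\[
A_k(t)=\E\bigl[1-(1-p_t)^k\bigr].
\]
For nonempty compact \(S\subseteq I\), put \(T_k(S)=\argmax_{t\in S}A_k(t)\),
and let \(T_k=T_k(I)\). Dots denote temperature derivatives, and
\(\E[Z;B]=\E[Z\1_B]\).

A \emph{benchmark} is a jointly measurable family \((p_t)\) such that every
path \(t\mapsto p_t(X)\) is absolutely continuous with values in \((0,1)\), and
\begin{equation}
\E\int_I|\dot p_t|\dd t<\infty.
\label{eq:standing}
\end{equation}
Condition \eqref{eq:standing} justifies differentiation under the expectation,
which \citet{jeong2026} assumes directly. Appendix~\ref{app:pointwise} removes
single-peakedness under the direct assumption as well. The \emph{response
profile} and the conditional log-success response are
\[
v_t(u)=\E[\dot p_t\mid p_t=u],\qquad m_t(u)=v_t(u)/u.
\]

\subsection{Background: local and global order}

Jeong's response condition is
\begin{equation}
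u\mapsto m_t(u)\ \text{is nonincreasing, at each interior temperature }t.
\tag{J}\label{eq:J}
\end{equation}
Theorem~3.3 of \citep{jeong2026} shows that \eqref{eq:J} makes the normalized
derivative \(A_k'(t)/\E[kp_t(1-p_t)^{k-1}]\) nondecreasing in \(k\), so that
derivative signs are nested. Corollary~3.6 there orders the maximizers when
every \(A_k\) is also strictly single-peaked. We aim for the following global
property, which is the single-crossing property of \citet{milgrom1994}.

\begin{definition}[Ordered budgets]
\label{def:ordered}
For \(k<\ell\), the curves are \emph{\((k,\ell)\)-ordered} if, for all \(s<t\)
in \(I\),
\[
A_k(t)\geq A_k(s)\Rightarrow A_\ell(t)\geq A_\ell(s),
\qquad
A_k(t)>A_k(s)\Rightarrow A_\ell(t)>A_\ell(s).
\]
\end{definition}

\begin{proposition}[Background ordering of maximizers \citep{milgrom1994}]
\label{prop:MS}
Suppose the curves are continuous and \((k,\ell)\)-ordered. If
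\(t\in T_k(S)\), \(s\in T_\ell(S)\), and \(s<t\), then both points belong to
both sets. In particular, \(\min T_k(S)\leq\min T_\ell(S)\) and
\(\max T_k(S)\leq\max T_\ell(S)\).
\end{proposition}

\begin{proof}
The weak implication gives \(t\in T_\ell(S)\). If \(s\notin T_k(S)\), the
strict implication contradicts \(s\in T_\ell(S)\).
\end{proof}

Nested derivative signs do not imply this property. Take two tasks of equal
mass whose success probabilities move linearly through
\begin{equation}
(0.4,\,0.6)\ \longrightarrow\ (0.1,\,0.5)\ \longrightarrow\ (0.2,\,0.82)
\label{eq:valley}
\end{equation}
as \(t\) crosses \(I\). Every \(A_k\) falls on the first leg and rises on the
second, so all budgets have the same derivative signs. The endpoint values are
\(0.5\) and \(0.51\) for \(A_1\), and \(0.74\) and \(0.6638\) for \(A_2\).
Hence \(T_1=\{\overline t\}\) and \(T_2=\{\underline t\}\).

\section{A monotone-temperature theorem without single-peakedness}
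\label{sec:main}

\begin{assumption}[Hard-tail equalization]
\label{ass:tail}
For almost every \(t\) and every \(a\in(0,1]\),
\begin{equation}
\E[p_t\dot p_t;\,p_t<a]\;\E[p_t;\,p_t<a]
\ \leq\
\E[\dot p_t;\,p_t<a]\;\E[p_t^2;\,p_t<a].
\label{eq:tail}
\end{equation}
\end{assumption}

Hold the set of tasks \(B=\{p_t<a\}\) fixed. Inequality \eqref{eq:tail} says
that \(\E[p_r^2;B]/\E[p_r;B]^2\) has a nonpositive derivative at \(r=t\). In
other words, raising the temperature does not increase the coefficient of
variation of success within \(B\), to first order.

Equivalently, \(p_t\) and \(m_t(p_t)\) have nonpositive covariance under the
law with density proportional to \(p_t\1_B\). Chebyshev's association
inequality states that two functions of one random variable have nonnegative
covariance when they are monotone in the same direction. Applied to \(u\) and
\(-m_t(u)\), it shows that \eqref{eq:J} implies Assumption~\ref{ass:tail}.

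We now introduce a second coordinate that makes all tasks easier or harder
together. Later sections use other scales, so we define it in general. A
\emph{link} is a continuous function \(H:\R\to(0,1]\), with limits \(0\) and
\(1\) at \(-\infty\) and \(+\infty\), which has a positive, bounded, continuous
derivative \(h\) on some interval \((-\infty,y_+)\), \(y_+\leq\infty\), and
equals \(1\) on \([y_+,\infty)\). Set \(h=0\) on \([y_+,\infty)\) and
\(Y_t=H^{-1}(p_t)\). The paths of \(Y\) are absolutely continuous. The link is
\emph{admissible} if, for every finite \(C\),
\[
\Gamma_C(t)=\E\Bigl[|\dot Y_t|\sup_{|b|\leq C}h(Y_t+b)\Bigr]
\]
is integrable on \(I\). The \emph{log link} \(H(y)=\min\{1,e^y\}\) and the
\emph{logit link} \(H(y)=1/(1+e^{-y})\) are always admissible: both satisfy
\(h(Y_t+b)\leq e^{|b|}h(Y_t)\), and \(h(Y_t)\dot Y_t=\dot p_t\).

Fix an admissible link, put \(w_k=k(1-H)^{k-1}h\), and define
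\begin{gather*}
U_k(t,b)=\E\bigl[1-(1-H(Y_t+b))^k\bigr],\\
W_k(t,b)=\E[w_k(Y_t+b)],
\qquad
c_k(t,b)=\frac{\E[w_k(Y_t+b)\dot Y_t]}{W_k(t,b)}.
\end{gather*}
The function \(U_k\) is positive and continuous, and \(U_k(t,0)=A_k(t)\). The
set
\[
D=\{(t,b):\Pr(Y_t+b<y_+)>0\}=\{U_k<1\}=\{W_k>0\}
\]
is open in \(I\times\R\) and does not depend on \(k\). The ratio \(c_k\) is
defined on \(D\) for all \(t\) outside a null set. Since \(U_k(t,\cdot)\) is an
indefinite integral of \(W_k(t,\cdot)\),
\begin{equation}
U_k(t,b')-U_k(t,b)\ \text{has the sign of}\ b'-b
\quad\text{whenever }(t,b)\in D.
\label{eq:sign}
\end{equation}
A continuous \emph{shift} \(b:I\to\R\) gives curves \(A_k^b(t)=U_k(t,b(t))\),
with sets of maximizers \(T_k^b\). For the log link these are the pass@\(k\)
curves of \(\min\{1,e^{b(t)}p_t\}\).

\begin{lemma}[Level curves]
\label{lem:level}
\leavevmode
\begin{enumerate}[label=(\roman*)]
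\item If \(b\) is absolutely continuous, so is \(A_k^b\). Its derivative is
\(W_k(t,b(t))\,[c_k(t,b(t))+\dot b(t)]\) at almost every \(t\) with
\((t,b(t))\in D\).
\item Every point of \(D\) lies on the graph of an absolutely continuous
\(\beta:I\to\R\) for which \(U_k(t,\beta(t))\) is constant. The graph is
contained in \(D\).
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:level}. Along a level curve of \(U_k\),
part~(i) gives \(\dot\beta=-c_k\) almost everywhere. Applying part~(i) again at
budget \(\ell\) gives
\begin{equation}
U_\ell(t,\beta(t))-U_\ell(s,\beta(s))
=\int_s^t\bigl[W_\ell\,(c_\ell-c_k)\bigr](r,\beta(r))\dd r.
\label{eq:identity}
\end{equation}

\begin{lemma}[Comparison along a level curve]
\label{lem:SM}
Let \(k<\ell\), and suppose that for almost every \(t\),
\begin{equation}
c_k(t,b)\leq c_\ell(t,b)\quad\text{for all }b\text{ with }(t,b)\in D.
\label{eq:SM}
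\end{equation}
Then the curves \(A_k^b,A_\ell^b\) are \((k,\ell)\)-ordered for every shift
\(b\).
\end{lemma}

\begin{proof}
Let \(s<t\) and \(A_k^b(t)\geq A_k^b(s)\). If \((s,b(s))\notin D\), then
\(A_k^b(s)=A_k^b(t)=1\), and the same holds at budget \(\ell\). Otherwise let
\(\beta\) be the level curve of \(U_k\) through \((s,b(s))\). By
\eqref{eq:sign}, \(b(t)\geq\beta(t)\). By \eqref{eq:sign} and
\eqref{eq:identity},
\[
A_\ell^b(t)\geq U_\ell(t,\beta(t))\geq U_\ell(s,\beta(s))=A_\ell^b(s).
\]
If \(A_k^b(t)>A_k^b(s)\), then \(b(t)>\beta(t)\) and the first inequality is
strict.
\end{proof}

Condition \eqref{eq:SM} involves every pair of budgets. For the log link, the
pair \((1,2)\) implies all the others.

\begin{lemma}[The first budget step controls the rest]
\label{lem:recursion}
Use the log link and fix \(t\) with \(\E|\dot p_t|<\infty\). With \(b\) ranging
over \(\{b:(t,b)\in D\}\), the following are equivalent:
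\begin{enumerate}[label=(\roman*)]
\item inequality \eqref{eq:tail} holds for all \(a\in(0,1]\);
\item \(c_1(t,b)\leq c_2(t,b)\) for all \(b\);
\item \(c_k(t,b)\leq c_{k+1}(t,b)\) for all \(b\) and all \(k\geq1\).
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the subscript \(t\), and let \(a_0\) be the essential infimum of \(p\).
For \(j\geq0\) and \(a>a_0\), put
\[
N_j(a)=\E[\dot p\,(a-p)^j;\,p<a],\quad
Z_j(a)=\E[p\,(a-p)^j;\,p<a],\quad
M_j=\frac{N_j}{Z_j}.
\]
With \(a=e^{-b}\), we have \((t,b)\in D\) exactly when \(a>a_0\). Also
\(\dot Y=\dot p/p\) and \(w_k(Y+b)=ka^{-k}p\,(a-p)^{k-1}\1\{p<a\}\), so
\(c_k(t,b)=M_{k-1}(a)\). Expanding,
\[
N_1Z_0-N_0Z_1
=\E[\dot p;\,p<a]\,\E[p^2;\,p<a]-\E[p\dot p;\,p<a]\,\E[p;\,p<a].
\]
The right side is constant for \(a\geq1\). Thus (i) and (ii) are equivalent.

Clearly (iii) implies (ii). For the converse, Fubini's theorem gives, for
\(j\geq1\),
\begin{equation}
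N_j(a)=j\int_{a_0}^aN_{j-1}(u)\dd u,
\qquad
Z_j(a)=j\int_{a_0}^aZ_{j-1}(u)\dd u.
\label{eq:recursion}
\end{equation}
So \(M_j\) is locally absolutely continuous on \((a_0,\infty)\), and almost
everywhere
\[
M_j'=j\,\frac{Z_{j-1}}{Z_j}\,(M_{j-1}-M_j).
\]
Suppose \(M_{j-1}\leq M_j\) on \((a_0,\infty)\). Then \(M_j\) is nonincreasing,
and \eqref{eq:recursion} yields
\[
N_{j+1}(a)=(j+1)\int_{a_0}^aM_j(u)Z_j(u)\dd u\geq M_j(a)Z_{j+1}(a).
\]
Hence \(M_j\leq M_{j+1}\). Statement (ii) starts this induction at \(j=1\).
\end{proof}

\begin{theorem}[Globally ordered temperature comparisons]
\label{thm:main}
Under Assumption~\ref{ass:tail}, the curves are \((k,\ell)\)-ordered for all
integers \(\ell>k\geq1\). Moreover, for almost every \(t\), the normalized
derivative \(A_k'(t)/\E[kp_t(1-p_t)^{k-1}]\) is nondecreasing in \(k\).
\end{theorem}

\begin{proof}
Lemma~\ref{lem:recursion} gives \eqref{eq:SM} for the log link and all
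\(k<\ell\). Apply Lemma~\ref{lem:SM} with \(b\equiv0\). By
Lemma~\ref{lem:level}(i), the normalized derivative is \(c_k(t,0)\).
\end{proof}

\begin{corollary}[Monotone optima with no shape assumption]
\label{cor:argmax}
Suppose Assumption~\ref{ass:tail} holds, as it does under \eqref{eq:J}. For
every nonempty compact \(S\subseteq I\), both \(\min T_k(S)\) and
\(\max T_k(S)\) are nondecreasing in \(k\).
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} and Proposition~\ref{prop:MS}.
\end{proof}

\begin{remark}[Both extensions are strict]
\label{rem:strict}
Multiplying \(p_t\) by a smooth \(\theta:I\to(0,1]\) adds
\(\dot\theta/\theta\) to \(m_t\), and so preserves \eqref{eq:J}. If \(\theta\)
oscillates between \(1\) and values near \(0\), any given \(A_k\) acquires as
many peaks as we like.

Next take four tasks of equal mass with \(p_{t,i}=(i/10)e^{\eta_i(t-1)}\) and
\(\eta=(3,-1,1,-2)\). For \(t\) near \(1\), inequality \eqref{eq:tail} for the
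\(n\) hardest tasks reads
\[
\sum_{i<j\leq n}p_{t,i}\,p_{t,j}\,(p_{t,j}-p_{t,i})(\eta_j-\eta_i)\leq0.
\]
At \(t=1\) the sums for \(n=2,3,4\) are \(-0.008\), \(-0.008\), and \(-0.12\).
Assumption~\ref{ass:tail} therefore holds on an interval around \(1\), although
\(m_t\) changes sign three times. The distribution functions of \(p_s\) and
\(p_t\) at two nearby temperatures also cross three times. The sign-change
bound of \citep[Theorem~3]{liu2026} then allows three crossings of the
pass@\(k\) curves, while Theorem~\ref{thm:main} allows only one.
\end{remark}

\section{A converse under common rescaling}
\label{sec:converse}

The maximizers of one fixed benchmark do not depend on how tasks respond at
temperatures where performance is uniformly poor. A converse must therefore
ask for some robustness. We ask that the ordering survive any effect of
temperature that is shared by all tasks. On the log scale, one such effect is a
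temperature-dependent probability of producing a well-formed answer.

\begin{theorem}[Exact criterion on any scale]
\label{thm:converse}
For an admissible link and budgets \(k<\ell\), the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item condition \eqref{eq:SM} holds for almost every \(t\);
\item the curves \(A_k^b,A_\ell^b\) are \((k,\ell)\)-ordered for every shift
\(b\);
\item no polynomial shift \(b\) has \(\max T_\ell^b<\min T_k^b\).
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:SM} and Proposition~\ref{prop:MS} give
(a)\(\Rightarrow\)(b)\(\Rightarrow\)(c). Suppose (a) fails. Each \(w_j\) is
right-continuous, so by dominated convergence \(c_j(t,\cdot)\) is
right-continuous for almost every \(t\). Hence, for a non-null set of \(t\),
the inequality \(c_k>c_\ell\) holds on an interval of values of \(b\). By
Fubini's theorem there is a rational \(\gamma\) for which
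\[
G=\{(t,b)\in D:\ c_\ell(t,b)<\gamma<c_k(t,b)\}
\]
has positive planar measure. By Fubini's theorem again, some line
\(b_0(r)=\zeta-\gamma r\) satisfies \((r,b_0(r))\in G\) for a set of \(r\) of
positive measure.

Choose \(s<\overline t\) in that set at which Lemma~\ref{lem:level}(i) applies
to both budgets. At \(s\), the derivative of \(A_k^{b_0}\) is positive and that
of \(A_\ell^{b_0}\) is negative. For \(t\) slightly larger than \(s\),
\[
A_k^{b_0}(t)>A_k^{b_0}(s),\qquad A_\ell^{b_0}(t)<A_\ell^{b_0}(s).
\]
Choose disjoint relatively open intervals \(O_s\ni s\) and \(O_t\ni t\) such
that \(A_k^{b_0}<A_k^{b_0}(t)\) on \(O_s\) and
\(A_\ell^{b_0}<A_\ell^{b_0}(s)\) on \(O_t\). Put
\[
b_n(r)=b_0(r)-n(r-s)^2(r-t)^2.
\]
Both shifted curves are pointwise nonincreasing in \(n\), and their positive
values at \(s\) and \(t\) do not change. Outside \(O_s\cup O_t\) they tend to
zero, uniformly by Dini's theorem. For large \(n\) we get
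\(T_k^{b_n}\subseteq O_t\) and \(T_\ell^{b_n}\subseteq O_s\), so (c) fails.
\end{proof}

\begin{corollary}[Hard-tail equalization is necessary and sufficient]
\label{cor:exact}
For smooth \(\theta:I\to(0,\infty)\), consider the rescaled success
probabilities \(\min\{1,\theta(t)p_t\}\). If Assumption~\ref{ass:tail} holds,
their curves are \((k,\ell)\)-ordered for every \(\theta\) and all \(k<\ell\).
If it fails, there is a \(\theta\) for which every maximizer of pass@2 is
strictly below every maximizer of pass@1.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:recursion} and Theorem~\ref{thm:converse} with the log
link and \(\theta=e^b\).
\end{proof}

Other links give sufficient conditions that do not require \eqref{eq:J}.

\begin{corollary}[Decreasing response on another scale]
\label{cor:link}
Let \(H\) be admissible. If \(u\mapsto v_t(u)/h(H^{-1}(u))\) is nonincreasing
for almost every \(t\), then the curves are \((k,\ell)\)-ordered for all
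\(k<\ell\). In particular, this holds if \(v_t(u)/(u(1-u))\) is nonincreasing.
\end{corollary}

\begin{proof}
We use the likelihood-ratio tilt of \citep[Lemma~3.2]{jeong2026} at each
\((t,b)\in D\). Conditioning on \(p_t\) shows that \(c_k(t,b)\) is the mean of
\(v_t(p_t)/h(Y_t)\) under the law with density proportional to \(w_k(Y_t+b)\).
Passing from \(k\) to \(\ell\) multiplies this density by a constant times
\((1-H(Y_t+b))^{\ell-k}\), which is nonincreasing in \(p_t\). The association
inequality gives \eqref{eq:SM}, and Lemma~\ref{lem:SM} applies.
\end{proof}

\section{An exact two-stratum criterion for response classes}
\label{sec:classes}

Condition \eqref{eq:J} and those in Corollary~\ref{cor:link} share a form: the
profile \(v_t\) must lie in a fixed class at each temperature, whatever the task
distribution. We now determine all valid conditions of this form for locally
Lipschitz profiles.

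Let \(\V\) be a set of locally Lipschitz functions \((0,1)\to\R\) that is closed
under multiplication by positive constants. This closure means that the
condition does not depend on the unit of temperature. For a compact interval
\(K\subset(0,1)\), let \(\|v\|_K\) be the sum of \(\sup_K|v|\) and the Lipschitz
constant of \(v\) on \(K\). A benchmark is \emph{governed by} \(\V\) if its
response profile has a jointly measurable version with \(v_t\in\V\) for almost
every \(t\) and \(\int_I\|v_t\|_K\dd t<\infty\) for every such \(K\).

\begin{theorem}[Classification of response conditions]
\label{thm:classes}
The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item there are no \(v,\tilde v\in\V\) and \(0<x<y<1\) with
\begin{equation}
(v+\tilde v)(x)<0<(v+\tilde v)(y);
\label{eq:bad}
\end{equation}
\item for every benchmark governed by \(\V\), all \(k<\ell\), and all \(s<t\)
such that \(p_s\) and \(p_t\) have different laws,
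\[
A_k(t)\geq A_k(s)\quad\Longrightarrow\quad A_\ell(t)>A_\ell(s);
\]
\item for some pair \(k<\ell\), no two-task benchmark governed by \(\V\) has
\(T_k=\{\overline t\}\) and \(T_\ell=\{\underline t\}\).
\end{enumerate}
\end{theorem}

Statement (b) implies that the curves are \((k,\ell)\)-ordered. The difficulty
is that (a) concerns sums of profiles at fixed success probabilities, while a
finite temperature change composes their flows. The first lemma reduces the
problem to trajectories, and the second bridges this gap.

\begin{lemma}[Quantiles follow the response profile]
\label{lem:quantile}
Let \(Q_r\) be the quantile function of \(p_r\) in a benchmark governed by
\(\V\), and fix \(s<t\). For almost every \(z\in(0,1)\) there is an absolutely
continuous \(x:[s,t]\to(0,1)\) with \(\dot x(r)=v_r(x(r))\) almost everywhere,
\(x(s)=Q_s(z)\), and \(x(t)=Q_t(z)\).
\end{lemma}

Quantile-derivative formulas of this kind are known \citep{tasche2001}.
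Appendix~\ref{app:quantile} gives a proof that allows atoms.

\begin{lemma}[Trajectories cannot move apart in opposite directions]
\label{lem:flow}
Assume (a), and let \(v_r\) be the profile of a benchmark governed by \(\V\).
Let \(x,y:[s,t]\to(0,1)\) be absolutely continuous solutions of
\(\dot u=v_r(u)\) with \(x(s)\leq y(s)\). Then it is impossible that
\(x(t)<x(s)\) and \(y(t)>y(s)\).
\end{lemma}

\begin{proof}
Suppose both inequalities hold. Uniqueness of solutions gives \(x<y\) on
\([s,t]\). Choose a compact interval \(K\subset(0,1)\) whose interior contains
both paths. Put \(L(r)=\|v_r\|_K\) and
\(\Omega=\{(\xi,\xi')\in K^2:\xi\leq\xi'\}\).

\emph{Step 1: a separating weight at each point.}
Fix \((\xi,\xi')\in\Omega\). By Carath\'eodory's theorem for cones, every
nonzero point of the convex cone generated by
\(\{(v(\xi),v(\xi')):v\in\V\}\subseteq\R^2\) is a positive combination of at
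most two generators. Since \(\V\) is closed under positive multiples, the point
is a sum of two generators. By (a), or trivially if \(\xi=\xi'\), the cone
misses the open quadrant \((-\infty,0)\times(0,\infty)\). Separating these two
convex sets gives \(\alpha\in[0,1]\) with
\[
\alpha v(\xi)-(1-\alpha)v(\xi')\geq0\qquad\text{for all }v\in\V.
\]

\emph{Step 2: a smooth approximate weight.}
Fix \(\varepsilon\in(0,1)\). For \(v=v_r\), moving \(\alpha\) to the nearest
point of \([\varepsilon/4,1-\varepsilon/4]\) changes the left side by at most
\(\varepsilon L(r)/2\). Moving \((\xi,\xi')\) within \(\Omega\) by less than
\(\varepsilon/2\) in each coordinate changes it by at most another
\(\varepsilon L(r)/2\). Cover \(\Omega\) by finitely many such open squares.
Combine their weights with a smooth partition of unity, assigning weight
\(1/2\) to the open set \(\R^2\setminus\Omega\). The left side is affine in the
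weight, so we obtain a smooth
\(\alpha:\R^2\to[\varepsilon/4,1-\varepsilon/4]\), constant outside a compact
set, such that
\begin{equation}
\alpha(\xi,\xi')\,v_r(\xi)-(1-\alpha(\xi,\xi'))\,v_r(\xi')
\geq-\varepsilon L(r)
\label{eq:approx}
\end{equation}
on \(\Omega\), for almost every \(r\). The function
\(\lambda=\alpha/(1-\alpha)\) is positive, bounded, and Lipschitz.

\emph{Step 3: absorbing the error.}
Starting from \(x(s)\) and \(y(s)\), solve
\[
\dot x_\varepsilon=v_r(x_\varepsilon)+\varepsilon L(r),
\qquad
\dot y_\varepsilon=v_r(y_\varepsilon)-\varepsilon L(r).
\]
By Gr\"onwall's inequality, these solutions stay within
\(\varepsilon\exp(\int_s^tL)\) of \(x\) and \(y\) while they remain in \(K\).
This bound does not involve \(\lambda\). Fix \(\varepsilon\) so small that the
pair remains in \(\Omega\) on \([s,t]\), with \(x_\varepsilon(t)<x(s)\) and
\(y_\varepsilon(t)>y(s)\). Then \eqref{eq:approx} gives
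\(\alpha\dot x_\varepsilon-(1-\alpha)\dot y_\varepsilon\geq0\), that is,
\[
\dot y_\varepsilon\leq\lambda(x_\varepsilon,y_\varepsilon)\,\dot x_\varepsilon
\qquad\text{almost everywhere.}
\]

\emph{Step 4: an increasing barrier.}
Let \(\psi:\R\to\R\) solve \(\psi'(\xi)=\lambda(\xi,\psi(\xi))\) with
\(\psi(x(s))=y(s)\). It is strictly increasing. The gap
\(d=y_\varepsilon-\psi(x_\varepsilon)\) satisfies \(d(s)=0\) and
\[
\dot d\leq
\bigl[\lambda(x_\varepsilon,y_\varepsilon)
-\lambda(x_\varepsilon,\psi(x_\varepsilon))\bigr]\dot x_\varepsilon
\leq\operatorname{Lip}(\lambda)\,|\dot x_\varepsilon|\,|d|.
\]
Gr\"onwall's inequality for the positive part of \(d\) gives \(d\leq0\). Hence
\(y_\varepsilon(t)\leq\psi(x_\varepsilon(t))<\psi(x(s))=y(s)\), a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
(a)\(\Rightarrow\)(b). Among the levels \(z\) covered by
Lemma~\ref{lem:quantile}, call \(z\) rising if \(Q_t(z)>Q_s(z)\) and falling if
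\(Q_t(z)<Q_s(z)\). By Lemma~\ref{lem:flow}, every rising level is below every
falling level. Let \(u_0\) be the supremum of \(Q_t\) over the rising levels, or
\(0\) if there are none. Then \(Q_s<Q_t\leq u_0\) at rising levels and
\(u_0\leq Q_t<Q_s\) at falling levels. With \(\Delta_j=A_j(t)-A_j(s)\),
\begin{multline*}
\frac{\Delta_\ell}{\ell}-(1-u_0)^{\ell-k}\frac{\Delta_k}{k}\\
=\int_0^1\!\int_{Q_s(z)}^{Q_t(z)}(1-u)^{k-1}
\bigl[(1-u)^{\ell-k}-(1-u_0)^{\ell-k}\bigr]\dd u\dd z.
\end{multline*}
The oriented inner integral is positive at every rising or falling level. These
levels have positive measure when the laws differ, which proves (b).

(b)\(\Rightarrow\)(c). If \(T_k=\{\overline t\}\), then (b) gives
\(A_\ell(\overline t)>A_\ell(\underline t)\).

(c)\(\Rightarrow\)(a). Suppose \eqref{eq:bad} holds, and fix any \(k<\ell\). If
one of the two profiles is itself negative at \(x\) and positive at \(y\),
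replace both profiles by that one. For \(\pi\in(0,1)\), put
\[
J_j(f)=\pi(1-x)^{j-1}f(x)+(1-\pi)(1-y)^{j-1}f(y).
\]
The ratio \(((1-x)/(1-y))^{j-1}\) is strictly increasing in \(j\), so we can
choose \(\pi\) with \(J_k(v+\tilde v)>0>J_\ell(v+\tilde v)\). Label the profiles
so that \(v(x)<0\). Start two tasks of masses \(\pi\) and \(1-\pi\) at \(x\) and
\(y\). Let them follow \(v\) over a temperature interval of length \(\delta\),
and then \(\tilde v\) over another. The total change in \(A_j\) is
\(j\delta J_j(v+\tilde v)+o(\delta)\). For small \(\delta\), it is positive for
\(j=k\) and negative for \(j=\ell\).

If we made the replacement, then for small \(\delta\) the curve \(A_k\) is
strictly increasing and \(A_\ell\) is strictly decreasing. If we did not, then
\(v(x)<0\) forces \(v(y)\leq0\), hence \(\tilde v(y)>0\), and hence
\(\tilde v(x)\geq0\). So \(J_j(v)<0<J_j(\tilde v)\), and for small \(\delta\)
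both curves strictly decrease on the first interval and strictly increase on
the second. In either case \(A_k\) is maximized only at the right endpoint and
\(A_\ell\) only at the left. An affine change of temperature maps the
construction onto \(I\) and keeps its profiles in \(\V\). Thus (c) fails.
\end{proof}

For each positive locally Lipschitz \(\phi\), the class of profiles with
\(v/\phi\) nonincreasing satisfies (a). It is also maximal: if
\(v(x)/\phi(x)<\gamma<v(y)/\phi(y)\) for some \(x<y\), then \eqref{eq:bad} holds
with \(\tilde v=-\gamma\phi\). Taking \(\phi(u)=u\) shows that no locally
Lipschitz profile can be added to Jeong's class. This is why
Assumption~\ref{ass:tail} must involve the task distribution.

Some valid classes come from no scale at all. For example, the profiles that are
nonnegative below a fixed \(u_*\in(0,1)\) and nonpositive above it satisfy (a),
with no restriction on their magnitudes.

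\section{A completion-level family}
\label{sec:gibbs}

Consider the global Gibbs model, in which a completion of score \(\sigma\) has
probability proportional to \(e^{\sigma/t}\). Suppose all tasks share rejected
scores \(\sigma'_1,\dots,\sigma'_{m'}\), and task \(X\) has accepted scores
\(g(X)+\sigma_1,\dots,g(X)+\sigma_m\), each with multiplicity weight
\(e^{n(X)}\). Tasks thus differ in the margin \(g\) of their correct answers and
in how numerous those answers are. The log-odds of success are
\begin{equation}
Y_t=\frac gt+n+\Lambda(t),
\qquad
\Lambda(t)=\log\sum_ie^{\sigma_i/t}-\log\sum_je^{\sigma'_j/t}.
\label{eq:gibbs}
\end{equation}

\begin{proposition}[Monotonicity for arbitrary margin distributions]
\label{prop:gibbs}
Let \(I\subset(0,\infty)\) and \(\E|g|<\infty\). Suppose \(n\) is constant, or is
independent of \(g\) with a positive log-concave density on \(\R\). Then the
curves of \eqref{eq:gibbs} are \((k,\ell)\)-ordered for all \(k<\ell\). If \(n\)
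is constant and \(g\) is not essentially bounded above, then \(m_t\) fails to be
nonincreasing at every \(t\).
\end{proposition}

\begin{proof}
We have \(\dot Y_t=\Lambda'(t)-g/t^2\) and \(|\dot p_t|\leq|\dot Y_t|/4\), so
\eqref{eq:standing} holds. By Corollary~\ref{cor:link} with the logit link, it
suffices to show that \(\E[g\mid Y_t=y]\) is nondecreasing in \(y\). This is
immediate for constant \(n\). If \(n\) has density \(\varphi\), conditioning on
\(Y_t=y\) reweights the law of \(g\) by \(\varphi(y-\Lambda(t)-g/t)\). For
\(y'>y\), log-concavity makes the ratio of the weight at \(y'\) to the weight at
\(y\) nondecreasing in \(g\). The association inequality orders the two
conditional means.

For constant \(n\), we have \(m_t(p_t)=(1-p_t)(\Lambda'(t)-g/t^2)\). This is
negative for large \(g\) and tends to zero as \(g\to\infty\). Since \(p_t\)
increases with \(g\), no version of \(m_t\) is nonincreasing.
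\end{proof}

The failure of \eqref{eq:J} here has a simple cause. A task solved almost surely
barely responds to temperature on the log scale, so it loses less than a
moderately easy task. The log-odds scale removes this saturation.

\section{Diagnostics and stability}
\label{sec:diagnostics}

Measured responses will satisfy Assumption~\ref{ass:tail} at best
approximately. Identity \eqref{eq:identity} bounds the resulting error.

\begin{proposition}[An error bound uniform in the budgets]
\label{prop:stable}
Let \(\varepsilon:I\to[0,\infty)\) be integrable. Suppose that for almost every
\(r\) there is a random variable \(\rho_r\) with
\(|\dot p_r-\rho_r|\leq\varepsilon(r)p_r\), such that \eqref{eq:tail} holds at
\(r\) for all \(a\) with \(\rho_r\) in place of \(\dot p_r\). If \(s<t\),
\(k<\ell\), and \(A_k(t)\geq A_k(s)\), then
\[
A_\ell(t)\geq A_\ell(s)-\int_s^t\varepsilon(r)\dd r.
\]
\end{proposition}

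\begin{proof}
Use the log link. The proof of Lemma~\ref{lem:recursion} applies to any
integrable random variable in place of \(\dot p\). Replacing \(\dot p_r\) by
\(\rho_r\) changes each \(M_j\) by at most \(\varepsilon(r)\), so
\(c_\ell-c_k\geq-2\varepsilon(r)\). Since \(\ell\geq2\),
\[
W_\ell\leq\max_{0\leq u\leq1}\ell u(1-u)^{\ell-1}=(1-1/\ell)^{\ell-1}\leq\tfrac12.
\]
The level curve of \(U_k\) through \((s,0)\) has \(\beta(t)\leq0\), by
\eqref{eq:sign}. Hence \(A_\ell(t)\geq U_\ell(t,\beta(t))\), and
\eqref{eq:identity} gives the claim.
\end{proof}

For a benchmark with \(N\) tasks, this suggests a test:
\begin{enumerate}
\item estimate \(p_t\) and \(\dot p_t\) for each task, and sort the tasks by
\(p_t\);
\item form running sums of \(p_t\), \(p_t^2\), \(\dot p_t\), and
\(p_t\dot p_t\), and check the at most \(N-1\) nontrivial cases of
\eqref{eq:tail};
\item where a case fails, find a uniform correction of size \(\varepsilon(t)\)
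to the log responses that restores all cases, which is a linear program.
\end{enumerate}
Up to estimation error, discarding all temperatures below a maximizer for one
budget then costs at most \(\int_I\varepsilon\) at every larger budget. No test
of single-peakedness is needed.

\section{Related work and claim boundaries}
\label{sec:related}

\paragraph{Temperature and multi-sample inference.}
The closest work is \citet{jeong2026}. The question, the response \(m_t\), the
normalized derivative, and the tilt used in Corollary~\ref{cor:link} come from
that paper, which also uses the Gibbs model to interpret \eqref{eq:J}.
\citet{papagiannis2026} prove that temperature is nondecreasing in \(k\), in a
high-coverage regime, for a different problem: a constrained decoder whose
entropy floor is chosen as a function of \(k\). \citet{orly2026} measure
single-task temperature curves and compare tuned temperatures with optimal
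mixtures.

\paragraph{Crossings of pass@\(k\) curves.}
\citet{yang2026} and \citet{liu2026} compare a base policy with a trained one.
They bound the number of pass@\(k\) crossings in terms of the two success
distributions, and obtain a single crossing for suitable deterministic maps
between success probabilities. The last step of (a)\(\Rightarrow\)(b) in
Theorem~\ref{thm:classes} is the one-crossing case of this variation-diminishing
argument \citep{karlin1968}. That theorem adds the exact local condition that
produces one crossing. Theorem~\ref{thm:main} also applies when the
distributions cross several times (Remark~\ref{rem:strict}).

\paragraph{Comparative statics.}
\citet{milgrom1994} relate the Spence--Mirrlees condition to single crossing
along rich families of paths; see also \citet{edlin1998}. Lemma~\ref{lem:SM} and
Theorem~\ref{thm:converse} follow that principle. We prove them directly because
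\(U_k\) need not be continuously differentiable or strictly increasing in \(b\).
A larger budget acts like greater risk aversion, and comparisons of risks that
survive common shifts were studied by \citet{jewitt1989} and
\citet{landsberger1994}. \citet{quah2012} characterize when weighted sums of
single-crossing functions are single-crossing. Lemma~\ref{lem:flow} carries such
a condition from sums of functions to compositions of their flows.

\paragraph{Priority statement.}
To our knowledge, the following are new: the removal of single-peakedness, the
hard-tail condition with its reduction of all budgets to the first two and its
necessity, the classification in Theorem~\ref{thm:classes}, and
Propositions~\ref{prop:gibbs} and~\ref{prop:stable}. We make no such claim for
the level-curve method, the quantile-derivative formula, or variation
diminution.

\section{Limitations and conclusion}

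We keep the usual idealizations of independent samples, one temperature per
schedule, and an exact verifier. Both necessity results concern families of
benchmarks: all capped rescalings in Corollary~\ref{cor:exact}, and all
benchmarks governed by a class in Theorem~\ref{thm:classes}. A particular
benchmark can violate the conditions and still have rising optima.
Proposition~\ref{prop:gibbs} treats global Gibbs sampling with a shared score
landscape and does not cover general tokenwise temperature. We have not tested
whether real models satisfy any of the conditions.

Within this model, local responses alone can order the globally optimal
temperatures. If raising the temperature never increases the relative dispersion
of success in a hard tail, the best temperature cannot fall as the budget grows.
If this condition fails, an effect shared by all tasks can make it fall between
one sample and two.

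\section*{Tool-use disclosure}

The text and proofs were produced by an AI system. No experiments or computer
calculations were run, and the numerical examples can be checked by hand.

\appendix

\section{Pointwise differentiability in place of absolute continuity}
\label{app:pointwise}

This appendix drops the standing assumptions of Section~\ref{sec:setup}.
Following \citet{jeong2026}, it assumes instead that differentiation passes
through expectations at interior temperatures, which we take to mean
\begin{equation}
\frac{\mathrm d}{\mathrm dt}\E f(p_t)=\E[f'(p_t)\dot p_t]
\qquad\text{for }f\in C^1[0,1].
\label{eq:pass}
\end{equation}
Success probabilities may equal \(0\) or \(1\) at an endpoint, as they do under
greedy decoding.

\begin{proposition}[Pointwise version]
Suppose every \(A_j\) is continuous on \(I\). At each interior \(t\), suppose
that \(0<p_t<1\) almost surely, \(\E|\dot p_t|<\infty\), and \eqref{eq:pass}
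holds. Then \eqref{eq:J} implies that the curves are \((k,\ell)\)-ordered for
all \(k<\ell\).
\end{proposition}

\begin{proof}
Use the log link with a real index \(\kappa\geq1\), so that
\(U_\kappa(t,b)=1-\E[(1-e^bp_t)_+^\kappa]\). All moments of \(p_t\) are
continuous in \(t\), so its law is weakly continuous. Hence \(U_\kappa\) is
jointly continuous, and so is \(W_\kappa=\partial_bU_\kappa\) when
\(\kappa>1\).

Let \(k<\kappa<\ell\), and consider interior temperatures. By \eqref{eq:pass},
\(\partial_tU_\kappa=W_\kappa c_\kappa\) on \(D\). One partial derivative exists
and the other is continuous, so \(U_\kappa\) is differentiable on \(D\), and so
is \(U_\ell\). The level curves of \(U_\kappa\) exist and are continuous, as in
Appendix~\ref{app:level}. Since \(W_\kappa>0\) on \(D\), they are differentiable
with slope \(-c_\kappa\). The proof of Corollary~\ref{cor:link} gives
\(c_\kappa\leq c_\ell\). By the mean value theorem, \(U_\ell\) is nondecreasing
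along these curves. Using \eqref{eq:sign}, we get, for interior \(s<t\) and all
\(b,b'\),
\begin{equation}
U_\kappa(t,b')>U_\kappa(s,b)
\quad\Longrightarrow\quad
U_\ell(t,b')\geq U_\ell(s,b).
\label{eq:closed}
\end{equation}
The premise is strict and the conclusion is weak. By continuity,
\eqref{eq:closed} therefore extends to \(\kappa=k\) and to all \(s<t\) in \(I\).

If \(\Pr(0<p_s<1)>0\), then \(U_k(s,\cdot)\) and \(U_\ell(s,\cdot)\) are
strictly increasing near \(0\). Take \(b'=0\). Letting \(b\uparrow0\) gives the
weak implication in Definition~\ref{def:ordered}, and a small \(b>0\) gives the
strict one. If \(\Pr(0<p_t<1)>0\), take \(b=0\) and use \(b'\downarrow0\) and a
small \(b'<0\), respectively. In the remaining case \(A_j(s)\) and \(A_j(t)\) do
not depend on \(j\), and both implications are trivial.
\end{proof}

\section{Additional proof details}

\subsection{Proof of Lemma~\ref{lem:level}}
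\label{app:level}

(i) The function \(f=1-(1-H)^k\) is Lipschitz, with derivative \(w_k\) except
possibly at \(y_+\). For each task, \(\xi(t)=Y_t+b(t)\) and \(f\circ\xi\) are
absolutely continuous, and \((f\circ\xi)'=w_k(\xi)\dot\xi\) almost everywhere.
Indeed, on \(\{\xi=y_+\}\) both sides vanish almost everywhere, because an
absolutely continuous function has derivative zero almost everywhere on a level
set. With \(C=\max|b|\),
\[
\E|w_k(\xi)\dot\xi|\leq k\,\Gamma_C+k\,(\sup h)\,|\dot b|,
\]
which is integrable on \(I\). Fubini's theorem proves the claim.

(ii) The value of \(U_k\) at a point of \(D\) lies in \((0,1)\). For each \(t\),
the function \(U_k(t,\cdot)\) is continuous with limits \(0\) and \(1\). By
\eqref{eq:sign}, it takes this value at exactly one point \(\beta(t)\), and
\((t,\beta(t))\in D\). Continuity of \(U_k\) and \eqref{eq:sign} make \(\beta\)
continuous.

For small \(\delta\), the compact tube \(\{(t,b):|b-\beta(t)|\leq\delta\}\) lies
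in \(D\). The function \(w_k\) is nonnegative and lower semicontinuous, so
\(W_k\) is lower semicontinuous by Fatou's lemma. Thus \(W_k\geq\omega\) on the
tube for some \(\omega>0\). Let \(C=\max|\beta|\). If \(s<t\) and
\(|\beta(t)-\beta(s)|\leq\delta\), then
\begin{align*}
\omega\,|\beta(t)-\beta(s)|
&\leq|U_k(t,\beta(t))-U_k(t,\beta(s))|\\
&=|U_k(s,\beta(s))-U_k(t,\beta(s))|
\leq k\int_s^t\Gamma_C(r)\dd r.
\end{align*}
Since \(\beta\) is uniformly continuous, it follows that \(\beta\) is absolutely
continuous.\qed

\subsection{Proof of Lemma~\ref{lem:quantile}}
\label{app:quantile}

Fix \(z\in(0,1)\). The integrated quantile function has the variational form
\[
R_r(z):=\int_0^zQ_r(\zeta)\dd\zeta
=\min\bigl\{\E[\chi p_r]:\ 0\leq\chi(X)\leq1,\ \E\chi=z\bigr\}.
\]
A minimizer \(\chi_r\) equals \(1\) on \(\{p_r<Q_r(z)\}\), equals \(0\) on
\(\{p_r>Q_r(z)\}\), and is constant on \(\{p_r=Q_r(z)\}\). It is a function of
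\(p_r\), and \(\E[\chi_rf(p_r)]=\int_0^zf(Q_r(\zeta))\dd\zeta\) whenever
\(f(p_r)\) is integrable. The variational form gives
\(|R_r(z)-R_{r'}(z)|\leq\E|p_r-p_{r'}|\), so \(r\mapsto R_r(z)\) is absolutely
continuous.

By \eqref{eq:standing} and Lebesgue's differentiation theorem for Bochner
integrals, \(r\mapsto p_r\) is differentiable in \(L^1(\mu)\) at almost every
\(r\), with derivative \(\dot p_r\). Take such an interior \(r\) at which
\(R_r(z)\) is also differentiable. The function
\(r'\mapsto\E[\chi_rp_{r'}]-R_{r'}(z)\) is nonnegative and vanishes at \(r\), so
its derivative there is zero. Therefore
\[
\partial_rR_r(z)=\E[\chi_r\dot p_r]=\E[\chi_rv_r(p_r)]
=\int_0^zv_r(Q_r(\zeta))\dd\zeta.
\]
Also
\(\int_I\int_0^1|v_r(Q_r(z))|\dd z\dd r\leq\E\int_I|\dot p_r|\dd r<\infty\).
Integrate the last display in \(r\), exchange the integrals, and differentiate
in \(z\). For each \(r\in[s,t]\) this gives
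\[
Q_r(z)=x_z(r):=Q_s(z)+\int_s^rv_{r'}(Q_{r'}(z))\dd r'
\qquad\text{for almost every }z.
\]
By Fubini's theorem, for almost every \(z\) the equality holds at almost every
\(r\) and at \(r=t\). Each \(Q_r(z)\) lies between the \(z\)-quantiles of
\(\min_{r'\in I}p_{r'}\) and \(\max_{r'\in I}p_{r'}\), both of which belong to
\((0,1)\). The continuous function \(x_z\) obeys the same bounds. Finally,
\(\dot x_z(r)=v_r(Q_r(z))=v_r(x_z(r))\) almost everywhere.\qed

\end{document}
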